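# With Three or More Labels, Cycle Inequalities Dominate the Semidefinite Relaxation for MAP Estimation Exactly on Graphs Glued from Triangles and Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming relaxation LP-S of maximum a posteriori (MAP) estimation can be tightened by second order cone (SOC) constraints, as proposed by Kumar, Kolmogorov and Torr, or by cycle inequalities. We ask when the cycle inequalities, taken over all two-class partitions of the labels, make every conic constraint redundant. Precisely, we ask on which graphs they dominate the basic semidefinite (SDP) relaxation for arbitrary pairwise potentials.

For every fixed number $h\ge3$ of labels, we prove that this happens exactly on the graphs glued from triangles, squares and edges along vertices and edges. With three labels the cycle inequalities are not exact even on a triangle. The domination comes instead from an identity that writes a sum of squares as an integral of cycle inequalities. On every other graph the failure is robust: the family of all valid inequalities with slack in $\{0,\dots,K\}$ does not dominate the SDP once $h\ge(2400K+1)^2$. We also show that SOC constraints which use a single real statistic of each variable are implied by the cycle inequalities on every series-parallel graph.

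## 1 Introduction

Let $G=(V,E)$ be a finite simple graph and $L$ a set of $h$ labels. An *energy* on $G$ is a function of a labelling $f:V\to L$ of the form

$$Q(f)=\sum_{a\in V}\theta_a(f(a))+\sum_{ab\in E}\theta_{ab}(f(a),f(b)),$$

with arbitrary real potentials. MAP estimation is the problem of minimizing $Q$.

Kumar, Kolmogorov and Torr [6] proved that LP-S dominates the second order cone programming (SOCP) relaxations whose constraints lie on trees, or on certain cycles with sign conditions on the potentials. To improve on LP-S they introduced SOC constraints on cycles (SOCP-C) and cliques (SOCP-Q). They expected, without proof, that the linear cycle inequalities are stronger than SOCP-C.

Each SOCP-C constraint uses one label per variable, so it is really a binary constraint. A general SOC constraint can involve all the labels with real weights, whereas a cycle inequality reads one bit from a variable at each step. This leads to the question studied here: *on which graphs do the cycle inequalities imply all SOC constraints?* We first describe the relaxations involved.

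### 1.1 Linear Programming Relaxation

A point $\mathbf y$ of LP-S consists of distributions $y_a$ on $L$ and $y_{ab}$ on $L^2$, for $a\in V$ and $ab\in E$, such that $y_{ab}$ has marginals $y_a$ and $y_b$. The objective is

$$\mathbb E_yQ=\sum_a\langle\theta_a,y_a\rangle+\sum_{ab}\langle\theta_{ab},y_{ab}\rangle .$$

We write $\Pr_y$ for probabilities computed from $y_a$ or $y_{ab}$. The signed measure

$$\mu=\bigotimes_a y_a+\sum_{ab\in E}(y_{ab}-y_a\otimes y_b)\otimes\bigotimes_{c\ne a,b}y_c$$

has marginals $\mathbf y$, so

$$\mathbb E_yQ=\sum_f\mu(f)Q(f).\tag{1}$$

In particular, $\mathbb E_yQ$ depends only on the function $Q$, and not on the potentials that represent it.

### 1.2 Cycle Inequalities and Bounded Inequalities

A *bit* at $a$ is a $\{0,1\}$-valued function of the label of $a$. Take a closed walk $a_0,a_1,\dots,a_\ell=a_0$ in $G$ and bits $g_k$ at $a_k$ with $g_\ell=1-g_0$. Under any labelling the sequence $g_0,\dots,g_\ell$ changes value an odd number of times. This gives the *cycle inequality*

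$$\sum_{k=0}^{\ell-1}\Pr\nolimits_y[g_k\ne g_{k+1}]\ge1.\tag{2}$$

We denote by **LP-CYC** the relaxation obtained by adding all inequalities (2) to LP-S. These are the inequalities of Barahona and Mahjoub [1], as extended to many labels by Sontag and Jaakkola [14], with every partition allowed. The odd set of edges in their formulation is absorbed by complementing bits. If some $g_k$ is constant, (2) already follows from LP-S, since each term is at least $|\mathbb E_yg_k-\mathbb E_yg_{k+1}|$.

We call (2) *short* if the walk goes once around a cycle of length 3 or 4.

For an integer $K\ge1$, the relaxation **LP-B($K$)** adds to LP-S the inequality $\mathbb E_yQ\ge0$ for every energy $Q$ on $G$ whose values all lie in $\{0,\dots,K\}$. It has two useful properties.

- LP-B(1) contains the short cycle inequalities. On a short walk the number of changes is 1 or 3, so $(\text{changes}-1)/2$ is a $\{0,1\}$-valued energy.
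- Fix $G$ and $t$. Suppose we require that, whenever the labels of each variable are merged into at most $t$ classes, the merged marginals come from a distribution over labellings. This is the idea of coarse partitions [13]. The requirement is implied by LP-B($K$) for some $K$ independent of $h$, because the $t$-label marginal polytope of $G$ is rational and has finitely many facets.

### 1.3 Semidefinite and Second Order Cone Relaxations

A point $\mathbf y$ of LP-S is feasible for **SDP** if there are a Euclidean space, a unit vector $v_0$ in it, and linear maps $V_a$ from $\mathbb R^L$ to that space such that $V_a\mathbf 1=v_0$ and

$$\langle V_a\varphi,V_b\psi\rangle=\mathbb E_y\big[\varphi(f(a))\,\psi(f(b))\big]\qquad\text{whenever }a=b\text{ or }ab\in E.\tag{3}$$

In the $\pm1$ notation of [6], this is LP-S together with $\mathbf X-\mathbf x\mathbf x^\top\succeq0$. The entries $X_{aa;ij}$ are fixed by the fact that a variable takes one label, and the entries for non-neighbouring variables are free.

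The SOC constraints of Kim and Kojima [5] have the form $\mathbf C\bullet(\mathbf X-\mathbf x\mathbf x^\top)\ge0$ with $\mathbf C\succeq0$. Hence SDP is at least as tight as any SOCP relaxation built from them and from the LP-S constraints.

## 2 Comparing Relaxations

Following [6], a relaxation A *dominates* B on $G$, for a given $h$, if the optimal value of A is at least that of B for every energy. It does so *strictly* if B does not also dominate A. Our feasible regions are compact convex sets of vectors $\mathbf y$, and the objective is an arbitrary linear function. By separation, A dominates B if and only if the region of A lies inside that of B.

A **triangle–square graph** is a graph built from single vertices, single edges, triangles and squares (4-cycles) by repeatedly taking the union of two graphs that are disjoint, share one vertex, or share one edge. Forests, 2-trees and $2\times n$ grids are examples.

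### 2.1 Our Results

Theorems 1, 3 and 4 show that the following statements about $G$ are equivalent.

1. $G$ is a triangle–square graph.
2. LP-CYC dominates SDP on $G$ for every $h$.
3. LP-CYC dominates SDP on $G$ for some $h\ge3$.
4. There is a $K$ such that LP-B($K$) dominates SDP on $G$ for every $h$.

So either $K=1$ suffices for all label sets, or no $K$ does. Theorem 2 treats SOC constraints that use one statistic per variable, which include SOCP-C, on cycles of every length.

For two labels, LP-CYC is exact on graphs with no $K_4$ minor, as follows from [1]. It then dominates every relaxation, and this also settles the comparison with SOCP-C. The treewidth conditions of [3, 15] are likewise statements about exactness. Such arguments are unavailable here, since with three labels LP-CYC is not exact on a triangle (see the example in section 3). Later work has studied how to find useful cycles and clusters [8, 12], and has combined cycle inequalities with SDP [16]. We know of no earlier result that derives the full multi-label semidefinite constraint from the cycle inequalities on a graph with a cycle.

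## 3 LP-CYC vs. SDP over Triangles and Squares

**Theorem 1:** Let $G$ be a triangle–square graph and let $h$ be arbitrary. Every point of LP-S that satisfies the short cycle inequalities is feasible for SDP. Hence LP-CYC and LP-B(1) dominate SDP on $G$. The domination is strict if $G$ contains a cycle and $h\ge2$.

**Proof:** We use two lemmas. The first is a two-parameter version of the layer-cake formula.

**Lemma 3.1:** Let $a_0,a_1,\dots,a_m$ be a cycle, with $m\ge2$, and let $\mathbf y$ be a point of LP-S that satisfies (2) for the walks going once around it. Let $t_k$ be a real function of the label of $a_k$, and let $r_1,\dots,r_{m-1}>0$. Then

$$Q=\sum_{k=1}^{m-1}\frac{(t_{k+1}-t_k-r_kt_0)^2}{r_k}
=\sum_{k=1}^{m-1}\frac{(t_{k+1}-t_k)^2}{r_k}-2t_0(t_m-t_1)+t_0^2\sum_{k=1}^{m-1}r_k\tag{4}$$

is an energy on the cycle, and $\mathbb E_yQ\ge0$.

**Proof:** The second expression in (4) shows that $Q$ is an energy on the cycle. Put $s_1=0$ and $s_{k+1}=s_k+r_k$. For $(\alpha,\beta)\in\mathbb R^2$ define the bits

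$$g_0=[t_0>\beta],\qquad g_k=[t_k>\alpha+s_k\beta]\quad(1\le k\le m).$$

Let $N_{\alpha\beta}$ be the number of changes in the sequence $1-g_0,g_1,\dots,g_m,g_0$. We claim that, for every labelling,

$$Q=\iint(N_{\alpha\beta}-1)\,d\alpha\,d\beta.\tag{5}$$

Write $\delta_k=t_{k+1}-t_k$.

If $\beta<t_0$, the sequence runs from 0 to 1. Then $N_{\alpha\beta}-1$ is twice the number of $k\in\{1,\dots,m-1\}$ with $g_k=1$ and $g_{k+1}=0$. For a given $k$ this happens when $t_{k+1}-s_{k+1}\beta\le\alpha<t_k-s_k\beta$, an interval of length $(r_k\beta-\delta_k)_+$. Its contribution to (5) is

$$2\int_{-\infty}^{t_0}(r_k\beta-\delta_k)_+\,d\beta=\frac{(r_kt_0-\delta_k)_+^2}{r_k}.$$

If $\beta\ge t_0$, the sequence runs from 1 to 0, and we count instead the $k$ with $g_k=0$ and $g_{k+1}=1$. The interval of $\alpha$ has length $(\delta_k-r_k\beta)_+$, and the contribution is $(\delta_k-r_kt_0)_+^2/r_k$. Adding the two contributions and summing over $k$ proves (5).

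By (1), $\mathbb E_y$ is a finite linear combination of evaluations at labellings, so it commutes with the integral. Finally, $\mathbb E_y(N_{\alpha\beta}-1)\ge0$ is an instance of (2). ∎

The second lemma is known from operator space theory, where it is due to Pisier and Shlyakhtenko [10] and Xu [17]; see [4, Lemma 3.1]. We include the finite-dimensional argument. A seminorm is *Euclidean* if its square is a quadratic form.

**Lemma 3.2:** Let $p_1,p_2$ be Euclidean seminorms on $\mathbb R^n$, and $q_1,q_2$ Euclidean seminorms on $\mathbb R^{n'}$. Suppose a bilinear form $\Gamma$ satisfies

$$|\Gamma(\varphi,\psi)|\le p_1(\varphi)q_1(\psi)+p_2(\varphi)q_2(\psi)\qquad\text{for all }\varphi,\psi.$$

Then $\Gamma=\Gamma_1+\Gamma_2$ for bilinear forms with $|\Gamma_i(\varphi,\psi)|\le p_i(\varphi)q_i(\psi)$.

**Proof:** We may assume that all four are norms: add $\varepsilon|\cdot|^2$ to their squares, and take a convergent subsequence of decompositions as $\varepsilon\to0$. Let $\mathcal K_i$ be the compact convex set of forms bounded by $p_iq_i$. By separation it suffices to show that, for every $n\times n'$ matrix $M$,

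$$\langle\Gamma,M\rangle\le n_1+n_2,\qquad\text{where }n_i=\max_{\Gamma_i\in\mathcal K_i}\langle\Gamma_i,M\rangle .$$

Let $M$ have rank $r\ge1$. Its singular value decomposition with respect to $p_i$ and $q_i$ gives $M=\Phi_i\Psi_i^\top$, where both factors have $r$ independent columns $\varphi_{ij}$ and $\psi_{ij}$, and

$$\sum_jp_i(\varphi_{ij})^2=\sum_jq_i(\psi_{ij})^2=n_i.\tag{6}$$

The two factorizations are related by $\Phi_2=\Phi_1T$ and $\Psi_2=\Psi_1T^{-\top}$ for an invertible $T$. Write $T=O_1DO_2^\top$, with $O_i$ orthogonal and $D$ positive diagonal. Replace $\Phi_i,\Psi_i$ by $\Phi_iO_i,\Psi_iO_i$. This preserves $M$ and (6), and now $\varphi_{2j}=D_{jj}\varphi_{1j}$ and $\psi_{2j}=\psi_{1j}/D_{jj}$. Hence

$$\langle\Gamma,M\rangle=\sum_j\Gamma(\varphi_{1j},\psi_{1j})\le\sum_jp_1(\varphi_{1j})q_1(\psi_{1j})+\sum_jp_2(\varphi_{2j})q_2(\psi_{2j})\le n_1+n_2,$$

by the Cauchy–Schwarz inequality. ∎

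We now prove the theorem. Two families of vectors that have the same Gram matrix on a common subfamily can be placed in one space so that they coincide on it. If two graphs are disjoint, or share a vertex or an edge, then (3) prescribes the Gram matrix of $v_0$ and the shared vectors. So it suffices to treat the basic pieces.

On a connected piece we need only construct maps that satisfy (3). The vectors $V_a\mathbf 1$ are then equal unit vectors, because $\|V_a\mathbf 1-V_b\mathbf 1\|^2=0$ on each edge. For a vertex or an edge, use $L^2(y_a)$ or $L^2(y_{ab})$.

**Case I (triangle):** All inner products are prescribed. We need $\mathbb E_y(\varphi_0+\varphi_1+\varphi_2)^2\ge0$ for all functions $\varphi_k$ at the three vertices. This is Lemma 3.1 with $m=2$, $r_1=1$ and $(t_0,t_1,t_2)=(-\varphi_0,-\varphi_1,\varphi_2)$.

**Case II (square):** Let the vertices be $a,b,c,d$ in cyclic order. Throughout, $\varphi$ is a function at $a$ and $\psi$ is a function at $c$. For $e\in\{b,d\}$, let $P_e\varphi$ and $P_e\psi$ be their conditional expectations given the label of $e$, computed from $y_{ae}$ and $y_{ce}$. Set them to zero on labels of probability zero. Define

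$$p_e(\varphi)^2=\mathbb E_y\varphi^2-\mathbb E_y(P_e\varphi)^2,\qquad q_e(\psi)^2=\mathbb E_y\psi^2-\mathbb E_y(P_e\psi)^2,$$

$$M_e(\varphi,\psi)=\mathbb E_y[P_e\varphi\cdot P_e\psi].$$

By Jensen's inequality, $p_e$ and $q_e$ are Euclidean seminorms.

Apply Lemma 3.1 to the cycle $a,b,c,d$ with

$$t_0=\varphi,\qquad t_1=P_b\psi-r_1P_b\varphi,\qquad t_2=\psi,\qquad t_3=P_d\psi+r_2P_d\varphi .$$

The second expression in (4) gives

$$0\le(r_1+r_2)\,\mathbb E_y\varphi^2+\Big(\frac1{r_1}+\frac1{r_2}\Big)\mathbb E_y\psi^2-\frac{\mathbb E_yt_1^2}{r_1}-\frac{\mathbb E_yt_3^2}{r_2}.$$

Expanding $t_1^2$ and $t_3^2$, we get

$$2(M_d-M_b)(\varphi,\psi)\le r_1p_b(\varphi)^2+\frac{q_b(\psi)^2}{r_1}+r_2p_d(\varphi)^2+\frac{q_d(\psi)^2}{r_2}.$$

Take the infimum over $r_1,r_2>0$, and repeat with $-\varphi$ in place of $\varphi$. This yields $|M_d-M_b|\le p_bq_b+p_dq_d$. By Lemma 3.2, $M_d-M_b=\Gamma_b+\Gamma_d$ with $|\Gamma_e|\le p_eq_e$.

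Prescribe the missing inner products between $a$ and $c$ to be $\Omega=M_b+\Gamma_b=M_d-\Gamma_d$. For a function $\chi$ at $e\in\{b,d\}$, the resulting quadratic form on the triple $a,e,c$ is

$$\mathbb E_y(\chi+P_e\varphi+P_e\psi)^2+p_e(\varphi)^2+q_e(\psi)^2+2(\Omega-M_e)(\varphi,\psi).$$

It is non-negative, because $|\Omega-M_e|\le p_eq_e$. So both triples have vector representations. These have the same Gram matrix on $a$ and $c$, and gluing them gives (3) for the square.

**Strictness:** If $G$ contains a cycle, one of its pieces is a cycle of length $\ell\in\{3,4\}$. Give its variables two equally likely labels $\pm1$. Let the correlation be $\cos(\pi/\ell)$ on all edges but one, and $-\cos(\pi/\ell)$ on the last. Fix the labels of all other variables. Planar unit vectors at angles $0,\pi/\ell,\dots,(\ell-1)\pi/\ell$, orthogonal to $v_0$, show that this point is feasible for SDP. It violates a short cycle inequality, whose left side is $\ell(1-\cos(\pi/\ell))/2<1$. ∎

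The theorem can be applied to subgraphs. In an arbitrary graph, LP-CYC implies every SOC constraint whose matrix is supported on the vertices and edges of a triangle–square subgraph. This covers all constraints on one face of a grid, or on a straight strip of faces.

**Example:** We show that LP-CYC is not exact on a triangle $abc$ with $L=\mathbb Z_3$. Let $y_{ab}$ and $y_{bc}$ be uniform on the pairs for which $d_1=f(b)-f(a)$ and $d_2=f(c)-f(b)$, respectively, lie in $\{0,1\}$. Let $y_{ac}$ be uniform on the pairs for which $d_3=f(c)-f(a)$ lies in $\{1,2\}$.

A distribution with these marginals would have $d_1+d_2=d_3$ as integers. This is impossible, since the two sides have means $1$ and $3/2$.

On the other hand, a non-constant bit is the indicator of one label or its complement. Two such bits at neighbouring variables differ with probability $1/3$ or $2/3$. So (2) holds for walks of length at least 3, and it holds with equality for walks of length 2. Thus the point is feasible for LP-CYC.

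## 4 SOC Constraints over Longer Cycles

Section 5 shows that Theorem 1 fails on a pentagon. It survives on all cycles, however, if a constraint reads only one real number from each variable, such as a disparity value or the indicator of a label.

**Theorem 2:** Let $G$ have no $K_4$ minor, let $h$ be arbitrary, and let $\mathbf y$ be feasible for LP-CYC. For each $a$ choose one real function $\varphi_a$ of its label. Then the partial matrix of covariances $\operatorname{Cov}_y(\varphi_a,\varphi_b)$, specified for $a=b$ and for $ab\in E$, has a positive semidefinite completion.

**Proof:** Discard the variables of zero variance, and normalize the others to mean 0 and variance 1. Write the correlation on an edge $e$ as $\cos\omega_e$, with $\omega_e\in[0,\pi]$. We use the following completion theorem [2, 7]: on a graph with no $K_4$ minor, a completion exists if and only if

$$\sum_{e\in F}(\pi-\omega_e)+\sum_{e\in C\setminus F}\omega_e\ge\pi\tag{7}$$

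for every cycle $C$ and every $F\subseteq C$ of odd size.

Let $C$ be $a_0,\dots,a_m$, and write $\varphi_k$ for $\varphi_{a_k}$. By changing the signs of some $\varphi_k$, we may assume $F=\{a_0a_1\}$. Let $\omega_0,\dots,\omega_m$ be the angles of the pairs

$$(-\varphi_0,\varphi_1),\ (\varphi_1,\varphi_2),\ \dots,\ (\varphi_m,\varphi_0).$$

Suppose that (7) fails, so $\sum_k\omega_k<\pi$. Choose $\omega'_k>\omega_k$ with $\sum_k\omega_k'=\pi$.

In the plane let $w_0=(1,0)$. Choose $w_k=(z_k,1)$, with $z_1<\dots<z_m$, so that the successive angles in $-w_0,w_1,\dots,w_m,w_0$ are $\omega'_0,\dots,\omega'_m$. Put $r_k=z_{k+1}-z_k$, so that $w_{k+1}-w_k-r_kw_0=0$.

Apply Lemma 3.1 with $t_k=\|w_k\|\varphi_k$. By (4), $\mathbb E_yQ$ is an affine function of the numbers $\cos\omega_k$, and each has a strictly negative coefficient. If every $\omega_k$ is replaced by $\omega'_k$, its value becomes $\sum_k\|w_{k+1}-w_k-r_kw_0\|^2/r_k=0$. Since $\cos\omega_k>\cos\omega'_k$, we get $\mathbb E_yQ<0$. This contradicts the lemma. ∎

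It follows that $\sum_{a,b}C_{ab}\operatorname{Cov}_y(\varphi_a,\varphi_b)\ge0$ for every $\mathbf C\succeq0$ supported on the diagonal and the edges of $G$. The SOCP-C constraints are the case in which $G$ is a cycle and each $\varphi_a$ is the $\pm1$ indicator of a label.

For $h=2$, the mean-zero functions at a variable are multiples of a single one. Theorem 2 then recovers the known fact that LP-CYC dominates SDP on graphs with no $K_4$ minor.

## 5 Graphs on Which SDP Is Not Dominated

### 5.1 Notation

A graph is an *induced minor* of $G$ if it arises from $G$ by deleting vertices and contracting edges. A *bramble* [11] is a family of connected vertex sets, any two of which intersect or are joined by an edge. Brambles were used to construct LP gap instances in [3]. We need very small ones.

A **frame** is a bramble $B_1,\dots,B_m$, with $m\in\{4,5\}$, that has the following properties.

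- Each vertex lies in at most two of the sets, and in at most one if $m=4$.
- Each edge meets at most $m-2$ of the sets.
- If $m=5$, there are three sets that are not all met by any single edge.

**Lemma 5.1:** If $G$ is not a triangle–square graph, then it has $K_4$, $K_{2,3}$ or $C_5$ as an induced minor, and it has a frame. If $G$ has a $K_4$ minor, it has a frame with $m=4$.

**Proof:** Let $G$ be a smallest graph that is not a triangle–square graph and has none of the three induced minors. It has no separating clique of size 0, 1 or 2, since it would then be glued from two smaller induced subgraphs. It is not a forest, so it has a chordless cycle $C$. This cycle has length 3 or 4, and $G\ne C$.

Let $D$ be a component of $G-C$, and consider its neighbours on $C$. If there are three or more, then $G$ has a $K_4$ minor. Otherwise, as they cannot form a clique, they are two opposite vertices of a square. Contracting $D$ then gives $K_{2,3}$ as an induced minor. Both cases are contradictions.

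The three graphs have the following frames.

- For $K_4$, take the four singletons.
- For $C_5$, take the five edges.
- For $K_{2,3}$ with sides $\{a,b\}$ and $\{c,d,e\}$, take $\{a,c\},\{a,d\},\{b,c\},\{b,d\},\{e\}$.

In the last two cases each edge meets exactly three sets. There are at most six edges and ten triples of sets, which gives the third property.

To lift a frame from an induced minor $H$ to $G$, replace each vertex of $H$ by the connected set that was contracted to it. The sets met by any edge of $G$ are all met by a single edge of $H$, so the properties persist. ∎

Fix a frame, and put $I(a)=\{k:a\in B_k\}$ and $I(ab)=I(a)\cup I(b)$. For $u\in\mathbb Z^m$, let $\sigma(u)=\sum_ku_k$, and let $f_u$ be the labelling that gives $a$ the restriction of $u$ to $I(a)$. We will use only finitely many vectors $u$. At each vertex we identify their restrictions with distinct elements of $L$.

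If $\nu$ is a signed measure of total mass 1 on these vectors, $\mathbf y^\nu$ denotes its vertex and edge marginals under the map $u\mapsto f_u$. These satisfy the equality constraints of LP-S. We write $e_k$ for the unit vectors of $\mathbb Z^m$.

**Lemma 5.2:** If $\mathbf y^\nu$ is feasible for SDP, then $\sum_u\nu(u)(\sigma(u)-c)^2\ge0$ for every real $c$.

**Proof:** For $a\in B_k$, let $\varphi_{a,k}$ read the coordinate $u_k$ from the label of $a$. If $a,b\in B_k$ are neighbours, then (3) gives $\|V_a\varphi_{a,k}-V_b\varphi_{b,k}\|^2=0$. Since $B_k$ is connected, $w_k=V_a\varphi_{a,k}$ does not depend on $a\in B_k$.

Any two of the sets intersect or are joined by an edge, so $\langle w_k,w_l\rangle=\sum_u\nu(u)u_ku_l$. Also $\langle w_k,v_0\rangle=\sum_u\nu(u)u_k$. The sum in the statement therefore equals $\|\sum_kw_k-cv_0\|^2$. ∎

### 5.2 LP-CYC vs. SDP

**Theorem 3:** If $G$ is not a triangle–square graph and $h\ge3$, then LP-CYC does not dominate SDP on $G$. If $G$ has a $K_4$ minor, the same holds for $h=2$.

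**Proof:** Take a frame. Let $p=1/3$ if $m=4$, and $p=2/9$ if $m=5$. Then $(m-2)p=2/3$ and $mp>1$. Define

$$\nu=p\sum_{k=1}^m\delta_{e_k}+(1-mp)\,\delta_0 .$$

This describes $m$ mutually exclusive events whose probabilities sum to more than 1, as in the usual violation of a clique constraint. Each vertex uses at most three labels, and at most two if $m=4$.

On an edge $ab$, each unit vector indexed by $I(ab)$ has mass $p$, and the zero restriction has mass $1-p|I(ab)|\ge1/3$. So $\mathbf y^\nu$ is feasible for LP-S. By Lemma 5.2 it is not feasible for SDP, since $\sum_u\nu(u)(\sigma(u)-1)^2=1-mp<0$.

It remains to verify (2) for every closed walk. The *base* of a bit $g$ at $a$ is its value under $f_0$. Let $S(g)\subseteq I(a)$ be the set of $k$ for which its value under $f_{e_k}$ differs from its base. For bits $g,g'$ at neighbouring vertices,

$$\Pr\nolimits_y[g\ne g']=\begin{cases}p\,|S(g)\triangle S(g')|&\text{if the bases agree,}\\ 1-p\,|S(g)\triangle S(g')|&\text{otherwise.}\end{cases}$$

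In (2), the bits $g_0$ and $g_\ell=1-g_0$ have the same set $S$ and opposite bases. So the base changes an odd number of times along the walk.

If it changes at least three times, (2) holds because each change contributes at least $1-(m-2)p=1/3$. If it changes once, at step $j$, the left side of (2) is

$$1-p\,|S(g_j)\triangle S(g_{j+1})|+p\sum_{k\ne j}|S(g_k)\triangle S(g_{k+1})|.$$

This is at least 1, by the triangle inequality for symmetric differences around the closed walk. ∎

### 5.3 LP-B(K) vs. SDP

We now show that other inequalities of bounded slack cannot repair the failure.

**Theorem 4:** If $G$ is not a triangle–square graph, $K\ge1$ and $h\ge(2400K+1)^2$, then LP-B($K$) does not dominate SDP on $G$.

**Proof:** Let $\Lambda_R=\{-R,\dots,R\}^m$. For a function $q$ on such a box, put $\Delta_kq(u)=q(u+e_k)-q(u)$ and $\Delta_S=\prod_{k\in S}\Delta_k$. We say that $S$ is *null on $\Lambda_r$* if $\Delta_Sq(u)=0$ whenever all the points involved lie in $\Lambda_r$. The next lemma produces small null sets from larger ones.

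**Lemma 5.3:** Let $m\le5$, $r\ge1$ and $R\ge3r+24K+3$. Let $q:\Lambda_R\to\{0,\dots,K\}$ vanish wherever $\sigma=0$. Let $|S|\le3$ and $k\in S$, and let $i,j\notin S$ be distinct. If $\{k,i,j\}$, $S\cup\{i\}$ and $S\cup\{j\}$ are null on $\Lambda_R$, then $S$ is null on $\Lambda_r$.

**Proof:** Put $\gamma=\Delta_kq$, so that $|\gamma|\le K$. Since $q$ is non-negative and vanishes where $\sigma=0$,

$$\gamma\le0\ \text{ where }\sigma=-1,\qquad\gamma\ge0\ \text{ where }\sigma=0.\tag{8}$$

Fix $u$ such that $\Delta_Sq(u)$ involves only points of $\Lambda_r$. Consider the points $w=u+\sum_{l\in T}e_l$ with $T\subseteq S\setminus\{k\}$, of which there are at most four. Let $\gamma_w(s,t)$ be the value of $\gamma$ at $w$ after coordinates $i$ and $j$ are set to $s$ and $t$. Let $\lambda_w$ be the sum of the other coordinates of $w$. Then $|\lambda_w|\le3r$ and $\lambda_w-\lambda_u\in\{0,1,2\}$.

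Since $\{k,i,j\}$ is null, the increment

$$J_w(s)=\gamma_w(s+1,t)-\gamma_w(s,t)$$

does not depend on $t$. For $0\le s\le24K+2$ we may take $t=-1-s-\lambda_w$, which lies in $[-R,R]$. Then (8) gives $J_w(s)\ge0$.

For each $w$ these increments are integers, and their sum over this range is at most $2K$. So there are at most $8K$ values of $s$ at which some $J_w(s)$ is non-zero. The range splits into $8K+1$ blocks of three consecutive values. Hence there is a block $\{s-2,s-1,s\}$ on which every $J_w$ vanishes.

Put $t=-1-s-\lambda_u$. Each function $\gamma_w(\cdot,t)$ is constant on $\{s-2,\dots,s+1\}$. On these four points $\sigma$ runs from $\lambda_w-\lambda_u-3$ to $\lambda_w-\lambda_u$, so it takes both the values $-1$ and $0$. By (8), $\gamma_w(s,t)=0$ for every $w$.

An alternating sum of these values is $\Delta_Sq$ at the point $u$ with coordinates $i,j$ set to $s,t$. So $\Delta_Sq$ vanishes there. It does not depend on those two coordinates, because $S\cup\{i\}$ and $S\cup\{j\}$ are null. Hence $\Delta_Sq(u)=0$. ∎

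Take a frame, and put $N=1200K$. The labellings $f_u$ with $u\in\Lambda_N$ use at most $(2N+1)^2\le h$ labels at each vertex. Let $Z=\{u\in\Lambda_N:\sigma(u)=0\}$.

**Lemma 5.4:** If an energy $Q$ takes values in $\{0,\dots,K\}$ and $Q(f_u)=0$ for all $u\in Z$, then $Q(f_{e_1})=0$.

**Proof:** The function $q(u)=Q(f_u)$ is a sum of terms, each depending only on the coordinates in one set $I(a)$ or $I(ab)$. So every set of $m-1$ indices is null on $\Lambda_N$. If $m=5$, at least one triple is null as well. We apply Lemma 5.3 in at most four rounds, along the radii

$$N\ge960K+201,\qquad312K+66,\qquad96K+21,\qquad24K+6,\qquad1.$$

The first two rounds are needed only for $m=5$. Let $S$ be a triple with complement $\{i,j\}$. If some null triple contains $i$ and $j$, its third element lies in $S$, and the lemma makes $S$ null. In terms of complementary pairs, nullity passes from a pair to every pair disjoint from it. Any pair in a five-element set can be reached from any other in at most two such steps. So after two rounds all triples are null.

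In the third round the lemma makes all pairs null, and in the fourth it makes all singletons null. Thus $q(e_1)=q(0)=0$. ∎

To finish the proof of the theorem, put $\varepsilon=1/(K|Z|)$ and

$$\nu=\frac{1+\varepsilon}{|Z|}\sum_{u\in Z}\delta_u-\varepsilon\,\delta_{e_1}.$$

Let $Q$ be an energy with values in $\{0,\dots,K\}$. If $Q(f_u)>0$ for some $u\in Z$, then

$$\sum_u\nu(u)Q(f_u)\ge\frac1{|Z|}-\varepsilon K=0.$$

Otherwise the sum is zero, by Lemma 5.4. Taking $Q$ to be the indicator of a label, or of a pair of labels on an edge, shows that $\mathbf y^\nu$ is non-negative. So $\mathbf y^\nu$ is feasible for LP-B($K$).

However, $\sum_u\nu(u)\sigma(u)^2=-\varepsilon<0$. By Lemma 5.2, $\mathbf y^\nu$ is not feasible for SDP. ∎

## 6 Discussion

We determined the graphs on which conic constraints can improve on the cycle inequalities. On triangles and squares, inequalities that read one bit per variable imply the whole semidefinite constraint for any number of labels. On a pentagon, on $K_{2,3}$ and on $K_4$, no fixed bound on the slack achieves this for all label sets, and neither does merging the labels into a fixed number of classes.

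LP-CYC ranges over exponentially many partitions, so Theorem 1 is a statement about strength rather than size. Its proof does, however, indicate which partitions to use. Suppose the moment matrix of a triangle has a negative eigenvalue, and use an eigenvector to define $t_0,t_1,t_2$ as in Case I. The thresholds in Lemma 3.1 divide the $(\alpha,\beta)$ plane into $O(h^2)$ cells. By (5), one of these cells gives a violated cycle inequality.

The result for the square also has a reading in terms of Bell inequalities. There LP-S is the set of no-signalling correlations for two parties with two settings each. The short cycle inequalities are the Clauser–Horne–Shimony–Holt (CHSH) inequalities after the outcomes of each setting are merged into two classes. SDP is the set of macroscopically local correlations [9], whose relation to Bell inequalities for binned macroscopic outcomes was studied in [18]. Theorem 1 shows that, for any finite number of outcomes, a no-signalling correlation that violates macroscopic locality must violate a merged CHSH inequality. By Theorem 3 for $K_{2,3}$, this fails with three outcomes as soon as one party has three settings.

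Theorem 4 shows that on every graph outside our class, LP-B($K$) needs $K=\Omega(\sqrt h)$ to dominate SDP. We have not determined the true growth rate, even for the pentagon.
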